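# A SHORT PROOF OF A STRONG CONVERGENCE THEOREM FOR A GENERALIZED MIXED EQUILIBRIUM PROBLEM WITH EVERYWHERE DEFINED RESOLVENTS AND A COUNTABLE FAMILY OF NONEXPANSIVE-TYPE MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a uniformly convex and uniformly smooth real Banach space. Chidume, Nnakwe and Otubo gave a strong convergence theorem in $E$ for a Krasnoselskii-type algorithm that seeks a common solution of a generalized mixed equilibrium problem and a countable family of $J$-fixed point problems. Their statement takes the resolvents of the equilibrium problem to be maps defined on all of $E$. In that setting, we prove the theorem in four short steps from one monotonicity inequality. No closedness or convexity of the solution sets is needed, because the algorithm itself constructs the limiting retraction. An example shows that the existence of the resolvents does not follow from the other hypotheses and that the theorem is false without it. It is automatic in Hilbert spaces, and when the problem has no monotone operator term.

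**Key Words and Phrases:** Generalized mixed equilibrium problem, resolvent, sunny retraction, shrinking projection method, strong convergence.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25.

## 1. Introduction

Let $E$ be a real Banach space which is both uniformly convex and uniformly smooth, and let $J:E\to E^*$ be its normalized duality map. Fix a nonempty closed convex set $C\subset E$ whose image $JC$ is also closed and convex. Given $f:JC\times JC\to\mathbb R$, $\varphi:JC\to\mathbb R$ and $A:C\to E^*$, put
$$G(u,z)=f(Ju,Jz)+\varphi(Jz)-\varphi(Ju)+\langle Au,z-u\rangle,\qquad u,z\in C.$$
The associated generalized mixed equilibrium problem has the solution set
$$GMEP=\{u\in C: G(u,z)\ge0\ \ \forall z\in C\}.$$
For $r>0$, its *resolvent* $K_r:E\to C$ sends $y\in E$ to the point $u\in C$ such that
$$G(u,z)+\frac1r\langle u-y,Jz-Ju\rangle\ge0\qquad\forall z\in C.\tag{1.1}$$
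There is at most one such point (Lemma 3.1). Thus, to say that the resolvents are maps from $E$ to $C$ is to say:

**(K)** *Problem (1.1) has a solution for every $y\in E$ and every $r>0$.*

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [13]. Kimura and Takahashi [7] analysed it in Banach spaces by means of Mosco convergence, and Klin-eam et al. [8] studied a related hybrid method for generalized nonexpansive maps. In this line of work, Chidume, Nnakwe and Otubo stated the following theorem. Its terminology is recalled in Section 2.

**Theorem 1.1.** (Chidume, Nnakwe and Otubo [3, Theorem 3.6]) *Let $E$ and $C$ be as above, and let $K_r:E\to C$, $r>0$, be the resolvents, so that (K) holds. Suppose that:*

*(H1) $f$ satisfies $(A_1)$–$(A_4)$, $\varphi$ is convex and lower semicontinuous, and $A$ is continuous and monotone;*

*(H2) the maps $T_n:C\to E^*$, $n\ge1$, are generalized $J$-nonexpansive and satisfy the NST-condition with a family $\Gamma$ of closed generalized $J$-nonexpansive maps from $C$ to $E^*$, and*
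$$\Omega:=F_J(\Gamma)\cap GMEP=\bigcap_{n=1}^\infty F_J(T_n)\cap GMEP\neq\emptyset;$$

*(H3) $\alpha\in(0,1)$ and $r_n\ge a>0$ for all $n$.*

*Then, for $x_1=x\in C$ and $C_1=C$, the sequence given by*
$$\begin{cases}y_n=\alpha x_n+(1-\alpha)J^{-1}T_nx_n,\quad v_n=K_{r_n}y_n,\\ C_{n+1}=\{v\in C_n:\phi(v_n,v)\le\phi(x_n,v)\},\\ x_{n+1}=R_{C_{n+1}}x,\quad n\ge1,\end{cases}\tag{1.2}$$
*converges strongly to $R_\Omega x$.*

Condition (K) is not displayed separately in [3]. It enters through Lemma 3.3 of that paper, which introduces the resolvent (denoted there by $T_r$) as a map from $E$ to $C$, and proves uniqueness of its values but not existence. We make the condition visible because it cannot be derived or omitted. In the example of Section 4, (H1)–(H3) hold, all the iterates exist and $R_\Omega$ exists, yet $\{x_n\}$ does not converge to $R_\Omega x$.

The proof in [3] first examines the images under $J$ of the fixed point sets and of $GMEP$, in order to obtain $R_\Omega$. It then uses Xu's inequality for the fixed point part, and an argument along segments, based on $(A_1)$–$(A_4)$, for the equilibrium part. The closest later result known to us, that of Nwokoro et al. [11, Theorem 3.2], follows the same plan. For a scheme with no equilibrium problem, Uba [15, Theorem 3.2] avoids Xu's inequality, but still relies on a structure theorem for fixed point sets.

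The aim of this paper is to prove Theorem 1.1 with none of these ingredients. Two observations make this possible. First, comparing $v_n$ with the resolvent at the limit point shows at once that the limit belongs to $GMEP$. Second, if $x$ is allowed to range over $E$, then the map $x\mapsto\lim x_n$ is the required retraction.

Both devices have classical precedents. The first adapts the argument that a monotone operator with an everywhere defined resolvent is maximal (Minty [10]). The second resembles the construction of sunny nonexpansive retractions as limits of resolvents (Reich [12]).

## 2. Preliminaries

We use the following standard facts (see e.g., Cioranescu [4]). The space $E$ is reflexive, and $J$ is a norm-preserving homeomorphism of $E$ onto $E^*$. The maps $J$ and $J^{-1}$ are the derivatives of $\frac12\|\cdot\|^2$ on $E$ and $E^*$, respectively. Moreover, $J$ is strictly monotone, so that
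$$\langle u-w,Ju-Jw\rangle\le0\ \Longrightarrow\ u=w.\tag{2.1}$$

Alber's functional [1] is $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. It is continuous, convex in $x$, and satisfies $\phi(x,y)\ge(\|x\|-\|y\|)^2$. Expanding both sides verifies the identity
$$\phi(x,p)=\phi(x,u)+\phi(u,p)+2\langle x-u,Ju-Jp\rangle.\tag{2.2}$$

**Definition 2.1.** For $T:C\to E^*$, put $F_J(T)=\{p\in C:Tp=Jp\}$. The map $T$ is *generalized $J$-nonexpansive* if $F_J(T)\ne\emptyset$ and $\phi(J^{-1}Tx,p)\le\phi(x,p)$ whenever $x\in C$ and $p\in F_J(T)$. It is *closed* if its graph is norm closed. We write $F_J(\Gamma)=\bigcap_{T\in\Gamma}F_J(T)$.

Let $D\subset E$ be nonempty. A map $R:E\to D$ is a *sunny generalized nonexpansive retraction* onto $D$ if, for all $x\in E$, $p\in D$ and $t\ge0$,
$$Rp=p,\qquad R(Rx+t(x-Rx))=Rx,\qquad \phi(Rx,p)\le\phi(x,p).$$
Such a map is denoted by $R_D$. In [3] it is also called a sunny generalized-$J$-nonexpansive retraction.

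**NST-Condition.** The only part of this condition that we use is the following. If $\{u_n\}\subset C$ is bounded and $\|Ju_n-T_nu_n\|\to0$, then $\|Ju_n-Tu_n\|\to0$ for each $T\in\Gamma$. The definition in [3] also asks that $\{T_n\}$ and $\Gamma$ have the same nonempty set of common $J$-fixed points.

**Remark 1.** The conditions on $f$ in (H1) are, for all $\xi,\eta,\zeta\in JC$:

$(A_1)$ $f(\xi,\xi)=0$;

$(A_2)$ $f(\xi,\eta)+f(\eta,\xi)\le0$;

$(A_3)$ $\limsup_{t\downarrow0}f(\xi+t(\zeta-\xi),\eta)\le f(\xi,\eta)$;

$(A_4)$ $f(\xi,\cdot)$ is convex and lower semicontinuous.

The proof requires two classical lemmas. We quote the first and include a proof of the second.

**Lemma 2.2.** (Kamimura and Takahashi [6]) *If one of the sequences $\{u_n\},\{w_n\}\subset E$ is bounded and $\phi(u_n,w_n)\to0$, then $\|u_n-w_n\|\to0$.*

**Lemma 2.3.** (Ibaraki and Takahashi [5], Kohsaka and Takahashi [9]) *Let $D\subset E$ be nonempty.*

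*(i) For each $x\in E$, at most one $u\in D$ satisfies*
$$\langle x-u,Ju-Jp\rangle\ge0\qquad\forall p\in D.\tag{2.3}$$

*(ii) A map $R:E\to D$ is a sunny generalized nonexpansive retraction onto $D$ if and only if $u=Rx$ satisfies (2.3) for every $x\in E$.*

*(iii) If $JD$ is closed and convex, then $R_D$ exists.*

*Proof.* (i) If $u$ and $w$ are two solutions, test each against the other and add. This gives $\langle u-w,Ju-Jw\rangle\le0$, and (2.1) applies.

(ii) Suppose that $Rx$ satisfies (2.3) for every $x$. The first two defining properties of $R_D$ then follow from (i), and the third from (2.2). Conversely, these properties give $\phi(Rx,p)\le\phi(Rx+t(x-Rx),p)$ for $t\ge0$. Differentiation at $t=0$ yields (2.3).

(iii) By reflexivity, the continuous, convex and coercive function $\xi\mapsto\|\xi\|^2-2\langle x,\xi\rangle$ attains its minimum over $JD$ at some $Ju$. Its derivative there in the direction $Jp-Ju$ is nonnegative, which is (2.3). Now apply (ii). $\square$

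## 3. Main Results

**Lemma 3.1.** *Assume (H1). If $u$ solves (1.1) for the data $(y,r)$, and $w$ solves it for $(y',s)$, then*
$$\frac1s\langle y'-w,Ju-Jw\rangle\le\frac1r\langle y-u,Ju-Jw\rangle.\tag{3.1}$$
*In particular, (1.1) has at most one solution. Also, $K_rp=p$ if and only if $p\in GMEP$.*

*Proof.* By $(A_2)$ and the monotonicity of $A$, we have $G(u,w)+G(w,u)\le0$. Take $z=w$ in the inequality for $u$, take $z=u$ in the inequality for $w$, and add. This gives (3.1). When $(y',s)=(y,r)$, (3.1) and (2.1) give $u=w$. The last assertion is (1.1) with $u=y=p$. $\square$

The next theorem contains Theorem 1.1, since $R_Cx=x$ for $x\in C$.

**Theorem 3.2.** *Assume (H1)–(H3) and (K). Then $R_\Omega$ exists. For every $x\in E$, the sequence (1.2) with $C_1=C$ and $x_1=R_Cx$ is well defined and converges strongly to $R_\Omega x$.*

*Proof.* **Step 1.** *For each $n$, the set $JC_n$ is closed and convex, and $\Omega\subset C_n$.*

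This holds for $n=1$. Suppose that it holds for $n$. Then $x_n=R_{C_n}x$ exists by Lemma 2.3, and so do $y_n$ and $v_n$. The inequality defining $C_{n+1}$ reads $2\langle x_n-v_n,Jv\rangle\le\|x_n\|^2-\|v_n\|^2$, so $JC_{n+1}$ is closed and convex.

Let $p\in\Omega$. Inequality (3.1) with $y'=w=p$ gives $\langle y_n-v_n,Jv_n-Jp\rangle\ge0$. By (2.2), the convexity of $\phi(\cdot,p)$ and the fact that $p\in F_J(T_n)$,
$$\phi(y_n,v_n)+\phi(v_n,p)\le\phi(y_n,p)\le\phi(x_n,p).\tag{3.2}$$
Hence $p\in C_{n+1}$.

**Step 2.** *The sequences $\{x_n\}$, $\{v_n\}$ and $\{y_n\}$ have a common limit $x^*\in C$.*

By (2.2) and (2.3),
$$\phi(x,x_n)+\phi(x_n,z)\le\phi(x,z)\qquad\forall z\in C_n.$$
Taking $z=p\in\Omega$ shows that $\{\phi(x,x_n)\}$ is bounded, and hence so is $\{x_n\}$. Taking $z=x_m$ with $m\ge n$ shows that $\{\phi(x,x_n)\}$ is nondecreasing, hence convergent, and that $\sup_{m\ge n}\phi(x_n,x_m)\to0$. By Lemma 2.2, $\|x_n-x_{m_n}\|\to0$ for every choice of $m_n\ge n$. Thus $\{x_n\}$ is Cauchy, with a limit $x^*\in C$.

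Since $x_{n+1}\in C_{n+1}$, we have $\phi(v_n,x_{n+1})\le\phi(x_n,x_{n+1})\to0$, so $v_n\to x^*$ by Lemma 2.2. Now (3.2) gives $\phi(y_n,v_n)\le\phi(x_n,p)-\phi(v_n,p)\to0$, so $y_n\to x^*$ by the same lemma.

**Step 3.** *$x^*\in\Omega$.*

By Step 2,
$$T_nx_n=J\Big(\frac{y_n-\alpha x_n}{1-\alpha}\Big)\to Jx^*.$$
Since also $Jx_n\to Jx^*$, the NST-condition gives $Tx_n\to Jx^*$ for each $T\in\Gamma$. As $T$ is closed, $Tx^*=Jx^*$.

Next, put $w=K_1x^*$. By (3.1), Step 2 and $r_n\ge a$,
$$\langle x^*-w,Jv_n-Jw\rangle\le\frac1{r_n}\langle y_n-v_n,Jv_n-Jw\rangle\to0.$$
Therefore $\langle x^*-w,Jx^*-Jw\rangle\le0$. By (2.1), $K_1x^*=x^*$, that is, $x^*\in GMEP$.

**Step 4.** *The map $x\mapsto x^*$ is $R_\Omega$.*

For $p\in\Omega\subset C_n$, (2.3) gives $\langle x-x_n,Jx_n-Jp\rangle\ge0$. In the limit,
$$\langle x-x^*,Jx^*-Jp\rangle\ge0\qquad\forall p\in\Omega.\tag{3.3}$$
Since $x\in E$ was arbitrary, Lemma 2.3(ii) shows that $x\mapsto x^*$ is the sunny generalized nonexpansive retraction of $E$ onto $\Omega$. $\square$

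Even when (K) fails, the same argument covers every case in which the conclusion of Theorem 1.1 is true.

**Corollary 3.3.** *Assume only (H1)–(H3), and let $x\in C$. Suppose that the iterates (1.2) and the retraction $R_\Omega$ exist. Then $\{x_n\}$ converges strongly to some $x^*$. Moreover, $x^*=R_\Omega x$ if and only if (1.1) has a solution for $y=x^*$ and $r=1$.*

*Proof.* Steps 1 and 2 use only the values $K_{r_n}y_n$. If $K_1x^*$ exists, then Step 3 and (3.3) hold, so $x^*=R_\Omega x$ by Lemma 2.3(i) and (ii). Conversely, if $x^*\in\Omega$, then $u=x^*$ solves (1.1) for $y=x^*$. $\square$

## 4. An example

The following example is not needed for the proof above. It shows that (K) cannot be deleted from Theorem 1.1, nor replaced by the existence of the iterates and of $R_\Omega$.

Let $l_2$ have the standard basis $e_0,e_1,\dots$, and let $X=(\mathbb R^2,\|\cdot\|_{4/3})$. Take $C=E=l_2\times X$ with the norm $(\|s\|^2+\|\xi\|^2)^{1/2}$. This space is uniformly convex and uniformly smooth, and
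$$J(s,\xi)=(s,J_X\xi),\qquad \phi((s,\xi),(t,\eta))=\|s-t\|^2+\phi_X(\xi,\eta).$$
Write $|\cdot|$ for the Euclidean norm of $\mathbb R^2$, and put $c=(1,0)$, so that $J_Xc=c$. Let $D\subset l_2$ be the affine set of finitely supported sequences with sum $1$. Let $\chi$ equal $1$ on $D$ and $0$ elsewhere. Define:

- $\varphi=0$, and $Au=(0,(0,1))\in E^*$ for all $u$;
- $f((s,b),(t,d))=5(b-c)\cdot(d-b)+2\chi(s)|d-b|^2$;
- $T(s,\xi)=J(Us,\xi)$, where $U(s_0,s_1,s_2,\dots)=(s_0,0,s_1,s_2,\dots)$;
- $T_n=T$, $\Gamma=\{T\}$, $\alpha=\frac12$, $r_n=1$ and $x=(e_1,c)$.

**Claim.** *Conditions (H1)–(H3) hold, $\Omega=\{(e_0,c)\}$, and all the iterates (1.2) exist. However, $\|x_n-R_\Omega x\|\ge1$ for every $n$.*

*Proof.* (a) *The hypotheses on the maps.* Conditions $(A_1)$ and $(A_4)$ are immediate. Condition $(A_2)$ follows from
$$f((s,b),(t,d))+f((t,d),(s,b))\le-|d-b|^2.\tag{4.1}$$
Condition $(A_3)$ holds because $\chi\le1$ and a line through a point outside $D$ meets $D$ at most once. The constant map $A$ is continuous and monotone.

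The map $U$ is a linear isometry with fixed point set $\mathbb Re_0$. Hence $T$ is continuous and generalized $J$-nonexpansive, with $F_J(T)=\mathbb Re_0\times X$. The NST-condition is trivial.

(b) *The solution set.* The second coordinate of $J_X^{-1}d$ is
$$h(d)=d_2^3\,(d_1^4+d_2^4)^{-1/2},\qquad h(0)=0.$$
Put $\rho=|d-c|$. If $\rho\le\frac12$, then $d_1\ge\frac12$ and $|h(d)|\le4\rho^3$. If $\rho\ge\frac12$, then $|h(d)|\le|d_2|\le\rho$. In both cases $|h(d)|\le2|d-c|^2$.

For $u=(s,c)$ and $Jz=(t,d)$, we have
$$G(u,z)=2\chi(s)|d-c|^2+h(d).$$
If $s\in D$, this is nonnegative for every $d$. If $s\notin D$, it is negative at $d=(0,-1)$. By (4.1), any two points of $GMEP$ have the same $X$-component. Therefore $GMEP=D\times\{c\}$ and $\Omega=\{(e_0,c)\}$, and $R_\Omega$ is the constant map.

(c) *The iterates.* The set $M=\{(s,c):s\in D,\ s_0=0\}$ is affine, contains $x$, is invariant under $J^{-1}T$, and lies in $GMEP$. Suppose that $x_k=(s^k,c)\in M$ for $k\le n$. Then $y_k=(t^k,c)\in M$, where $t^k=\frac12(s^k+Us^k)$. So $v_k$ exists and equals $y_k$, by Lemma 3.1. Consequently $C_{n+1}=P\times X$, where
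$$P=\{s\in l_2:\|t^k-s\|\le\|s^k-s\|\ \text{ for } k\le n\}.$$
The set $P$ is closed and convex and contains $0$. By Lemma 2.3, $x_{n+1}=(s,c)$, where $s$ is the point of $P$ nearest to $e_1$.

Now $P$ is invariant under translation by any vector orthogonal to all the $s^k-t^k$, $k\le n$. Hence $s-e_1$ is a linear combination of these finitely many differences, and so $x_{n+1}\in M$. By induction all the iterates exist and lie in $M$. Every point of $M$ is at distance at least $1$ from $(e_0,c)$. $\square$

**Remark 2.** By Theorem 3.2, (K) fails in this example. The set $GMEP$ is not closed here, so [3, Lemma 3.3(d)] does not follow from (H1) alone either. The cause is that $\eta\mapsto\langle Au,J^{-1}\eta\rangle$ need not be convex.

## 5. Application in Hilbert spaces

To verify (K) we use a classical existence theorem, which played no part in Section 3.

**Lemma 5.1.** (Blum and Oettli [2]; in this form, Takahashi and Zembayashi [14]) *Let $E$ and $C$ be as in Section 1, and let $g:JC\times JC\to\mathbb R$ satisfy $(A_1)$–$(A_4)$. For all $y\in E$ and $r>0$, there is $u\in C$ such that*
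$$g(Ju,Jz)+\frac1r\langle u-y,Jz-Ju\rangle\ge0\qquad\forall z\in C.$$

**Remark 3.** Under (H1), the bifunction $g(\xi,\eta)=G(J^{-1}\xi,J^{-1}\eta)$ satisfies $(A_1)$ and $(A_2)$. It also satisfies $(A_3)$ and is lower semicontinuous in $\eta$, since $\varphi$ is lower semicontinuous and $A$ and $J^{-1}$ are continuous. Thus (K) holds whenever $g$ is convex in $\eta$. This is so if $A=0$, or if $E$ is a Hilbert space.

We therefore recover [3, Theorem 5.1] with no assumption on the resolvents.

**Theorem 5.2.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and assume (H1)–(H3) with $J=I$. In particular, the maps $T_n:C\to H$ may be nonexpansive. Then, for each $x_1=x\in C$, the sequence (1.2), in which $R_{C_{n+1}}$ is now the metric projection, is well defined and converges strongly to the point of $\Omega$ nearest to $x$.*

*Proof.* By Remark 3, Theorem 3.2 applies. Here $\phi(x,y)=\|x-y\|^2$, so (2.2) and (2.3) show that $R_Dx$ is the unique point of $D$ nearest to $x$ whenever $R_D$ exists. $\square$

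**Remark 4.** Steps 1 and 2 in the proof of Theorem 3.2 are the usual shrinking projection estimates, as in [3], [11] and [15]. The savings over the proofs in [3] and [11] are the following.

1. Nothing is proved or quoted about the closedness or convexity of $F_J(T)$, $GMEP$ or their images under $J$. Step 4 replaces Lemmas 3.3(d), 3.4 and 3.5 and Remark 4 of [3]. It likewise removes the need for a result such as [15, Lemma 2.4].
2. The equilibrium problem enters only through (K) and Lemma 3.1, and no argument along segments is made. Given (K), the only parts of (H1) that are used are $(A_2)$ and the monotonicity of $A$.
3. Xu's inequality is not used. As in [15], the definition of $y_n$ is solved for $T_nx_n$.
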